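# CONVEX RELAXATION AND GLOBAL OPTIMALITY FOR THE $L^2$-OPTIMAL CONTROL OF MAXWELL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic tracking problems for Maxwell variational inequalities with unconstrained distributed controls in $L^2$. For Bean's law, every local minimizer satisfies a pointwise maximum principle with square integrable multipliers. For the componentwise law, this principle contains strong stationarity. Under a compatibility condition on the coefficients, which holds for a constant permittivity not exceeding the permeability, it also has global consequences. The cost of every local minimizer is at most $(3+2\sqrt2)/4$ times the infimum, and an explicit convex program determines the infimum up to the factor $4/3$. A local minimizer solves this program, and is therefore global, if its multipliers obey explicit bounds or if overcritical currents flow only in the direction of the electric field. The bound on the adjoint state is sharp. The maximum principle and the global estimates also cover the magnetoquasistatic Bean evolution. For the componentwise unilateral Maxwell obstacle problem on a convex interior subdomain, with constant permittivity not exceeding the permeability, the convex relaxation is exact and every local minimizer is global. Minimizers are shown to exist for generic targets.

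**Key words.** Maxwell variational inequality, maximum principle, strong stationarity, global optimality, convex relaxation, Bean critical-state model

## 1. Introduction.

Optimal control problems for variational inequalities (VIs) are neither smooth nor convex. Most of the literature addresses the first difficulty, by regularization [4] or by directional derivatives [14, 15]. The latter approach gives strong stationarity; see [9, 10] for VIs of the second kind. Betz and Yousept [6] carried it out for a bounded operator on $L^2$. For unbounded skew-adjoint operators they left directional differentiability open and obtained a weaker system by Yosida approximation. Their motivation was Bean's model of superconductivity [17, 18].

Less is known about the second difficulty. For the scalar obstacle problem, global optimality has been derived from a sign condition on the target [14], from subharmonicity of the obstacle [8], and from inequalities between primal and dual variables [1, 8]; see [12] for a local counterpart. These inequalities are extra hypotheses on a stationary point. We show that, for Maxwell's equations, inequalities of this type can be *deduced* from local optimality.

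Our model problem is that of [6, Section 4], with the control space $L^2$ and given sources $f_0,g_0$:
$$
\left.\begin{aligned}
\min_{u=(f,g)\in L^2\times L^2}\quad&\tfrac12\|y-y_d\|^2+\tfrac\kappa2\|u\|^2\\
\text{s.t.}\quad& y=(e,h)\in H_0(\operatorname{curl})\times H(\operatorname{curl}),\quad j\in\partial\varphi(e),\\
&\epsilon e-\operatorname{curl}h+j=f+f_0,\quad \mu h+\operatorname{curl}e=g+g_0 .
\end{aligned}\right\}\tag{$\mathrm P_{\rm Bean}$}
$$
Here $\varphi(e)=\int j_cN(e)\,dx$, where $j_c\ge0$ is bounded and $N$ is a norm on $\mathbb R^3$. The componentwise law of [6] is $N=|\cdot|_1$.

We first prove a pointwise maximum principle for any $N$ and measurable coefficients (Theorem 2.3). For $N=|\cdot|_1$ it contains all sign conditions that [6] obtains for bounded operators. The solution operator is never differentiated. Instead, we mix two admissible electric fields on a fine scale. Since gradients lie in the kernel of the curl, the unbounded operator does not see the oscillation. Layered variations are classical for controls in coefficients [13], and maximum principles for scalar VIs were studied in [7].

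Our main results concern global optimality. Let $N=|\cdot|_1$, let $\epsilon>0$ be constant and $\mu\ge\epsilon I$. Put $\beta=(\epsilon^2+1/\kappa)^{1/2}$ and $\sigma=\kappa(\epsilon+\beta)$. Replace $j\in\partial\varphi(e)$ by $|j_i|\le j_c$ and add $\sigma(\varphi(e)-(e,j))$ to the cost. The resulting program (C) is convex, and we prove the following.

- For all targets and sources, $\min(\mathrm C)\le\inf(\mathrm P_{\rm Bean})\le\frac43\min(\mathrm C)$. A condition that can be checked on a solution of (C) gives equality on the left (Theorem 3.3).
- Every local minimizer costs at most $\frac{3+2\sqrt2}{4}\inf(\mathrm P_{\rm Bean})$ (Theorem 3.5). No such factor exists for the scalar $H^1_0$-problem (Remark 3.6).
- A local minimizer solves (C), and is global, if its adjoint state and multiplier satisfy $\beta|p_i|\le2\sigma j_c$ and $|\lambda_i|\le2\sigma j_c$ where $j_c>0$. A purely primal condition, which does not restrict the size of the control, gives the same conclusion (Theorem 3.5). The constant $2$ in the bound on $p$ cannot be enlarged (Proposition 4.3).

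Under the same conditions on $\epsilon$ and $\mu$, these thresholds disappear if Bean's law is replaced by a componentwise unilateral obstacle on a convex interior subdomain. For every target, source and obstacle in $H_0(\operatorname{curl})$, the relaxation is then exact and every local minimizer is global (Theorem 5.1).

The proofs need oscillating controls. They do not apply to the compactly embedded control space of [6]. Without that compactness, we prove existence of minimizers only for a dense $G_\delta$-set of targets (Proposition 2.5).

### 1.1. Preliminaries.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $Q=\Omega$ or $Q=(0,T)\times\Omega$. The operators $\nabla$ and $\operatorname{curl}$ act in space. We write $L^2=L^2(Q;\mathbb R^3)$, and use $(\cdot,\cdot)$ and $\|\cdot\|$ both in $L^2$ and in $L^2\times L^2$. The space $\mathcal G\subset L^2$ consists of all $\nabla\psi$ with $\psi\in H_0^1(\Omega)$ or $\psi\in L^2(0,T;H_0^1(\Omega))$, respectively. Generic constants are called $C$.

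Given $0\le j_c\in L^\infty(Q)$, put $Q_c=\{j_c>0\}$ and $\varphi(e)=\int_Qj_cN(e)$. Then
$$\partial\varphi(e)=\{j\in L^2: j(x)\in j_c(x)\partial N(e(x))\text{ a.e.}\}.$$
This set is nonempty and contained in $\mathcal K:=\partial\varphi(0)$, which is bounded in $L^\infty$.

## 2. Strong stationarity for (P).

To treat stationary and evolutionary models together, we encode Faraday's law in an affine space $V$ and a functional $R$. For $y=(e,h)\in V$ and $j\in L^2$, set
$$b:=\operatorname{curl}h+f_0,\qquad f:=\epsilon e+j-b .$$
We consider
$$
\left.\begin{aligned}
\min\quad&J(y,j):=\int_Q\Big(\frac\alpha2|e-e_d|^2+\frac\kappa2|f|^2\Big)+R(y)\\
\text{s.t.}\quad&y\in V,\quad j\in\partial\varphi(e).
\end{aligned}\right\}\tag{P}
$$

**Assumption 2.1.**

1. *The weights $\alpha,\kappa\in L^\infty(Q)$ have positive lower bounds, $\epsilon\in L^\infty(Q;\mathbb R^{3\times3})$, and $e_d,f_0\in L^2$.*
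2. *$V$ is a nonempty closed affine subspace of a Hilbert space $Y$ of pairs $y=(e,h)$. The maps $y\mapsto e$ and $y\mapsto\operatorname{curl}h$ are continuous into $L^2$. The first components of the elements of $V_0:=V-V$ are dense in $L^2$.*
3. *$R:V\to[0,\infty)$ is convex, continuous and Gâteaux differentiable.*
4. *For $z\in\mathcal G$ we have $(z,0)\in V_0$, $\|(z,0)\|_Y\le C\|z\|$, and $R(y+(z,0))=R(y)$ for all $y\in V$.*
5. *A subset of $V$ on which $\|e\|+\|\operatorname{curl}h\|+R(y)$ is bounded is bounded in $Y$.*

Local optimality refers to the norm of $Y\times L^2$. The first lemma says that Bean's law only has to be met up to a gradient and a small $L^2$-error.

**Lemma 2.2.** *Let $e_k,\tilde e_k\in L^2$ and $\tilde j_k\in\partial\varphi(\tilde e_k)$, with $\operatorname{dist}(\tilde e_k-e_k,\mathcal G)\to0$. Then there are $z_k\in\mathcal G$ and $j_k\in\partial\varphi(e_k+z_k)$ such that $e_k+z_k-\tilde e_k\to0$ and $j_k-\tilde j_k\to0$ in $L^2$.*

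*Proof.* Write $\tilde e_k-e_k=z_k'+w_k$ with $z_k'\in\mathcal G$ and $w_k\to0$. Choose $\eta_k\to0$ with $\eta_k^{-1/2}\|w_k\|\to0$. Lemma 6.1 gives $z_k''\in\mathcal G$ with $z_k''\to0$ and $z_k''=w_k$ outside a set $Z_k$, where $|Z_k|\to0$. For $z_k=z_k'+z_k''$ we have $e_k+z_k=\tilde e_k$ outside $Z_k$. Let $j_k=\tilde j_k$ there. On $Z_k$, let $j_k$ agree with any element of $\partial\varphi(e_k+z_k)$. Then $\|j_k-\tilde j_k\|^2\le C|Z_k|$. ∎

### 2.1. Maximum principle.

**Theorem 2.3.** *Under Assumption 2.1, let $(\bar y,\bar j)$ be a local minimizer of* (P) *and put $p:=-\kappa\bar f$. There is a unique $\lambda\in L^2$ such that*
$$
(\alpha(\bar e-e_d),v)-(p,\epsilon v-\operatorname{curl}w)+R'(\bar y)(v,w)+(\lambda,v)=0\quad\forall (v,w)\in V_0.\tag{2.1}
$$
*Almost everywhere in $Q$, all $a\in\mathbb R^3$ and $s\in j_c\partial N(a)$ satisfy*
$$
\lambda\cdot(a-\bar e)+p\cdot(s-\bar j)\le\frac\alpha2|a-\bar e|^2+\frac\kappa2|\epsilon(a-\bar e)+s-\bar j|^2.\tag{2.2}
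$$

*Proof.* Denote the sum of the first three terms in (2.1) by $\ell(v,w)$, and set
$$W(v,r)=\int_Q\Big(\frac\alpha2|v|^2+\frac\kappa2|\epsilon v+r|^2\Big).$$

*Step 1: Mixing.* Let $(y,j)$ be feasible and write $\delta y=y-\bar y$, $\delta j=j-\bar j$. For $\theta\in(0,1)$, let $(y_\theta,j_\theta)=(\bar y,\bar j)+\theta(\delta y,\delta j)$. Lemma 6.2 gives characteristic functions $\chi_k\overset*\rightharpoonup\theta$ with $\operatorname{dist}((\chi_k-\theta)\delta e,\mathcal G)\to0$. Since Bean's law is pointwise,
$$\bar j+\chi_k\delta j\in\partial\varphi(\bar e+\chi_k\delta e).$$
Lemma 2.2 therefore gives feasible pairs $(y_k,j_k)$ with $y_k=y_\theta+(z_k,0)$, $z_k\in\mathcal G$, and
$$z_k=(\chi_k-\theta)\delta e+o(1),\qquad j_k=j_\theta+(\chi_k-\theta)\delta j+o(1)\quad\text{in }L^2.$$
We have $R(y_k)=R(y_\theta)$ and $(\chi_k-\theta)^2\overset*\rightharpoonup\theta(1-\theta)$. Hence
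$$J(y_k,j_k)\to J(y_\theta,j_\theta)+\theta(1-\theta)W(\delta e,\delta j).$$
The upper limit of the distance from $(y_k,j_k)$ to $(\bar y,\bar j)$ is $O(\sqrt\theta)$. For small $\theta$, the above limit is thus at least $J(\bar y,\bar j)$. Differentiating at $\theta=0$, we obtain
$$\ell(\delta y)-(p,\delta j)+W(\delta e,\delta j)\ge0\quad\text{for every feasible }(y,j).\tag{2.3}$$

*Step 2: The multiplier.* For $(v,w)\in V_0$ and $t\in\mathbb R$, apply (2.3) to $y=\bar y+t(v,w)$ and any $j\in\partial\varphi(\bar e+tv)$. As $\mathcal K$ is bounded,
$$t\ell(v,w)\ge-C(1+t^2\|v\|^2).$$
It follows that $|\ell(v,w)|\le2C\|v\|$. By Assumption 2.1.2, there is a unique $\lambda\in L^2$ with $\ell(v,w)=-(\lambda,v)$.

*Step 3: Localization.* Inequality (2.3) now reads
$$(\lambda,e-\bar e)+(p,j-\bar j)\le W(e-\bar e,j-\bar j).\tag{2.4}$$
By Assumption 2.1.2 and Lemma 2.2, the pairs $(e,j)$ coming from feasible points are dense in the graph of $\partial\varphi$. So (2.4) holds on the whole graph.

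For $z\in\mathbb R^3$, let $s_z(x)$ be the projection of $z$ onto $j_c(x)\partial N(0)$, and put $a_z=z-s_z$. The map $z\mapsto(a_z(x),s_z(x))$ is a continuous parametrization of the graph of $j_c(x)\partial N$. Insert in (2.4) the pair equal to $(a_z,s_z)$ on an arbitrary measurable set and to $(\bar e,\bar j)$ elsewhere. This proves (2.2) for all $z\in\mathbb Q^3$ outside one null set. Continuity gives the rest. ∎

**Corollary 2.4** (Strong stationarity). *If $N=|\cdot|_1$ in Theorem 2.3, then a.e. in $Q$ and for $i=1,2,3$,*
$$
\begin{aligned}
&\lambda_i\bar e_i=0,\qquad\lambda_i\le0\ \text{ if }\bar j_i=j_c,\qquad\lambda_i\ge0\ \text{ if }\bar j_i=-j_c,\\
&p_i=0\ \text{ if }|\bar j_i|<j_c,\qquad p_i\bar j_i\ge0\ \text{ if }\bar e_i=0.
\end{aligned}\tag{2.5}
$$

*Proof.* In (2.2), move only $(a_i,s_i)$, along a segment of the graph of $j_c\partial|\cdot|$ starting at $(\bar e_i,\bar j_i)$. The right-hand side is of second order. ∎

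These conditions define the cones $\mathcal C$ and $\mathcal Q$ in the strong stationarity system for bounded operators [6, Theorem 2.12].

### 2.2. Existence.

The following argument is of the type introduced in [5].

**Proposition 2.5.** *Under Assumption 2.1,* (P) *has a global minimizer for all $e_d$ in a dense $G_\delta$-subset of $L^2$.*

*Proof.* The function $m(e_d)=\inf(\mathrm P)-\int_Q\frac\alpha2|e_d|^2$ is a finite infimum of continuous affine functions and is locally bounded below. It is therefore concave and continuous. On a Hilbert space, such a function is Fréchet differentiable on a dense $G_\delta$-set [3].

Let $e_d$ belong to this set, and let $(y_k,j_k)$ be a minimizing sequence with errors $\eta_k\to0$. Then $m(e_d+v)\le m(e_d)+\eta_k-(\alpha e_k,v)$, whence
$$(\alpha e_k+\nabla m(e_d),v)\le\eta_k+o(\|v\|).$$
Thus $e_k$ converges strongly. By Assumption 2.1.5, a subsequence of $(y_k,j_k)$ converges weakly. The limit is feasible, since the graph of $\partial\varphi$ is strongly-weakly closed. It is optimal, since $J$ is convex and continuous. ∎

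## 3. Global optimality for (P).

In this section we impose Assumption 2.1 and the following compatibility condition.

**Assumption 3.1.** *We have $N=|\cdot|_1$, and $\epsilon\ge0$ is scalar. With $\beta:=(\epsilon^2+\alpha/\kappa)^{1/2}$, there is a constant $\sigma>0$ such that:*

1. *$\kappa(\epsilon+\beta)=\sigma$ a.e. in $Q_c$, and $\kappa(\epsilon+\beta)\ge\sigma$ a.e. in $Q$;*
2. *$R(y+(v,w))-R(y)-R'(y)(v,w)\ge\sigma(v,\operatorname{curl}w)$ for all $y\in V$ and $(v,w)\in V_0$.*

The choice of $\beta$ is explained by the identity
$$\frac\alpha2t^2+\frac\kappa2(\epsilon t+r)^2=\frac\kappa2(\beta t-r)^2+\kappa(\epsilon+\beta)\,tr,\qquad t,r\in\mathbb R.\tag{3.1}$$
We compare (P) with
$$\min_{(y,j)\in V\times\mathcal K}\ L(y,j):=J(y,j)+\sigma\big(\varphi(e)-(e,j)\big).\tag{C}$$
On $V\times\mathcal K$ we have $L\ge J$, with equality exactly at the feasible points of (P). Pairing such a quadratic lower bound with laminates follows the translation method of relaxation theory, cf. [11].

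**Lemma 3.2.** *Let $(y,j),(\bar y,\bar j)\in V\times L^2$. Denote differences by $\delta$ and put $d=(\epsilon+\beta)\delta e-\delta f$. Then*
$$J(y,j)-J(\bar y,\bar j)-J'(\bar y,\bar j)(\delta y,\delta j)\ge\sigma(\delta e,\delta j)+\int_{Q_c}\frac\kappa2|d|^2.\tag{3.2}$$
*In particular,* (C) *is convex and has a solution.*

*Proof.* Put $r=\delta j-\operatorname{curl}\delta h$, so that $\delta f=\epsilon\delta e+r$ and $d=\beta\delta e-r$. By (3.1),
$$\frac\alpha2|\delta e|^2+\frac\kappa2|\delta f|^2=\frac\kappa2|d|^2+\sigma\,\delta e\cdot r\quad\text{in }Q_c.$$
Outside $Q_c$, the left-hand side is at least $\max\{0,\kappa(\epsilon+\beta)\delta e\cdot r\}\ge\sigma\,\delta e\cdot r$. Integrating and adding Assumption 3.1.2 gives (3.2).

Hence $J-\sigma(e,j)$ lies above its tangent planes, and $L$ is convex. It is continuous, and its sublevel sets in $V\times\mathcal K$ are bounded. ∎

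### 3.1. Optimal values.

For $y\in V$, with $\operatorname{sgn}0=0$, define
$$\Delta(y)=\sum_{i=1}^3\int_{Q_c}\frac\kappa2\big(-b_i\operatorname{sgn}e_i-j_c\big)_+^2 .$$
This vanishes unless a component of $b$ exceeds $j_c$ in modulus and opposes the electric field.

**Theorem 3.3.** *Under Assumptions 2.1 and 3.1, let $(y,j)$ solve* (C). *Then*
$$\min(\mathrm C)\le\inf(\mathrm P)\le\min(\mathrm C)+\min\big\{\tfrac13\min(\mathrm C),\ \Delta(y)\big\}.$$

*Proof.* Only the upper bound needs proof. Fix $i$ and a point of $Q_c$, omit the index, and write $c=j_c$. With $b$ frozen, this component contributes to $L$ the density $\Lambda(e,j)\ge0$, where by (3.1)
$$
\begin{aligned}
\Lambda(t,s)&=\frac\alpha2(t-e_d)^2+\frac\kappa2(\epsilon t+s-b)^2+\sigma(c|t|-ts)\\
&=\frac\kappa2(\beta t+b-s)^2+\sigma(c|t|-tb)-\alpha te_d+\frac\alpha2e_d^2 .
\end{aligned}\tag{3.3}
$$
We replace $(e,j)$ by one or two points on the graph of $c\,\partial|\cdot|$, keeping the mean of $e$. If $e=0$, nothing is changed. By symmetry, it remains to consider $e>0$.

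If $\beta e+b\ge c$, replace $j$ by $c$. By (3.3), this does not increase $\Lambda$.

If $\beta e+b<c$, put
$$a=\frac{c-b}\beta>e,\qquad\theta=\frac ea,\qquad s=\max\{b,-c\}\in[-c,c].$$
We use $(a,c)$ and $(0,s)$ with weights $\theta$ and $1-\theta$. The last three terms in (3.3) are affine for $t\ge0$. Therefore
$$E:=\theta\Lambda(a,c)+(1-\theta)\Lambda(0,s)-\Lambda(e,j)=\frac\kappa2\big[(1-\theta)(b-s)^2-(\beta e+b-j)^2\big].$$
In particular, $E\le\frac\kappa2(-b-c)_+^2$.

We claim that also $E\le\frac13\Lambda(e,j)$. We may assume $b<-c$. Put $\xi=\beta e$, $m=j-b$ and $n=c-b$. Then $0<s-b\le m\le n$ and $\theta=\xi/n$. As $\epsilon\ge0$ and $\sigma\ge\kappa\beta$,
$$E\le\frac\kappa2\Big(2m\xi-\xi^2-\frac{\xi m^2}n\Big),\qquad\Lambda(e,j)\ge\kappa\Big(\frac{m^2}2+\xi(n-m)\Big).$$
The claim follows from
$$\frac{\Lambda(e,j)-3E}\kappa\ge\frac{m^2+3\xi^2}2+\xi\Big(n+\frac{3m^2}{2n}-4m\Big)\ge(\sqrt3+\sqrt6-4)\,m\xi\ge0.$$

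It remains to realize these mixtures. Let $M_i$ be the set on which component $i$ is split, and extend $\theta_i$ by zero. Apply Lemma 6.2 to $\theta_i$ and the field whose only nonzero component, the $i$th, is $a_i1_{M_i}\in L^2(Q)$. Use the resulting characteristic functions to choose between the two points. This defines $\tilde j_k\in\partial\varphi(\tilde e_k)$ with $\operatorname{dist}(\tilde e_k-e,\mathcal G)\to0$.

Lemma 2.2 gives feasible pairs with the same $h$ and the same value of $R$ as $y$, whose electric fields and currents differ from $(\tilde e_k,\tilde j_k)$ by $o(1)$ in $L^2$. The integrand of $J$ is a sum over the components. Thus their costs converge to a number not exceeding $L(y,j)+\sum_i\int_{M_i}E_i$. The two bounds on $E$ finish the proof. ∎

### 3.2. Local minimizers.

Let $(\bar y,\bar j)$ be a local minimizer, with $p,\lambda$ from Theorem 2.3. We introduce the shifted variables
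$$q=\bar e+p/\sigma,\qquad\hat j=\bar j+\lambda/\sigma .$$

**Lemma 3.4.** *Fix $i$, omit this index, and write $c=j_c$. At almost every point of $Q_c$, possibly after reversing the signs of all fields, one of the following holds.*

(0) *$|\hat j|\le c$ and $q\bar j=c|q|$.*

(I) *$\bar e>0$, $\bar j=\hat j=c$, and $-2c\sigma q=\kappa\omega^2/2$ for some $\omega>0$ with $\bar f\ge(1+\sqrt2)\omega$. Moreover, $\beta|p|>2\sigma c$ and $\bar b<-c$.*

(II) *$\bar e=0$, $\bar j=-c$, and $\lambda=2\sigma c+\kappa\beta\omega$ for some $\omega>0$ with $\bar f\ge\omega+\omega^2/(4c)$. Moreover, $\bar b<-c$.*

*Proof.* By (2.2) and (3.1),
$$\lambda t+pr\le\sigma tr+\frac\kappa2(\beta t-r)^2\quad\text{whenever }\bar j+r\in c\,\partial|\cdot|(\bar e+t).\tag{3.4}$$

Let $\bar e>0$. Then $\lambda=0$ and $\bar j=\hat j=c$, so (0) holds unless $q<0$. Suppose $q<0$. If $\beta\bar e\le2c$, we may insert $(t,r)=(-\bar e,-\beta\bar e)$ in (3.4), which gives $q\ge0$. Hence $\beta\bar e>2c$. From $\kappa\bar f=-p>\sigma\bar e$ we get $\beta|p|>2\sigma c$ and
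$$\bar b=\epsilon\bar e+c-\bar f<c-\beta\bar e<-c.$$
Define $\omega$ as in (I). The choice $(t,r)=(-\bar e,-2c)$ gives $\omega\le\beta\bar e-2c$. Therefore
$$\bar f=(\epsilon+\beta)\bar e+\frac{\omega^2}{4c}\ge2c+\omega+\frac{\omega^2}{4c}\ge(1+\sqrt2)\omega.\tag{3.5}$$

Now let $\bar e=0$. By (2.5), $q\bar j=c|q|$. If (0) fails, we may assume $\hat j>c$. Then $\bar j\ne c$, again by (2.5). If $|\bar j|<c$, then $p=0$, and $r=c-\bar j$, $t=r/\beta$ in (3.4) give $\hat j\le c$. Thus $\bar j=-c$ and $\lambda>2\sigma c$.

Define $\omega$ as in (II), and insert $r=2c$ and $\beta t=2c+\omega$. This yields $2c\omega+\omega^2/2\le2c\bar f$. Finally, $\bar b=-c-\bar f<-c$. ∎

**Theorem 3.5.** *Under Assumptions 2.1 and 3.1, every local minimizer $(\bar y,\bar j)$ of* (P) *satisfies*
$$J(\bar y,\bar j)\le\frac{3+2\sqrt2}4\,\inf(\mathrm P).\tag{3.6}$$
*Suppose in addition that, for each $i$ and at almost every point of $Q_c$, at least one of the conditions*
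$$|\bar b_i|\le j_c\quad\text{or}\quad\bar e_i\bar b_i>0,\tag{3.7a}$$
$$\beta|p_i|\le2\sigma j_c\quad\text{and}\quad|\lambda_i|\le2\sigma j_c\tag{3.7b}$$
*holds. Then $(\bar y,\bar j)$ solves* (C) *and is a global minimizer of* (P).

*Proof.* Write $\bar J=J(\bar y,\bar j)$ and let $(y,j)\in V\times\mathcal K$. By (2.1),
$$J'(\bar y,\bar j)(\delta y,\delta j)=-(\lambda,\delta e)-(p,\delta j).$$
Outside $Q_c$, the fields $\lambda,j,\bar j$ vanish. Adding $\sigma(\varphi(e)-(e,j))$ to (3.2) and using $\lambda_i\bar e_i=0$, we find
$$
L(y,j)-\bar J\ge\sum_i\int_{Q_c}T_i,\qquad T_i:=\sigma(j_c|e_i|-\hat j_ie_i)+\sigma q_i(\bar j_i-j_i)+\frac\kappa2d_i^2.\tag{3.8}
$$
In case (0) of Lemma 3.4, $T_i\ge0$. Each of (3.7a) and (3.7b) excludes cases (I) and (II). Under the additional hypothesis, therefore, $L(y,j)\ge\bar J=L(\bar y,\bar j)$. This proves the second assertion.

To prove (3.6), let $(y,j)$ be feasible for (P). We omit the index $i$ again. In case (I),
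$$T\ge2c\sigma q=-\frac\kappa2\omega^2\ge-(\sqrt2-1)^2\,\frac\kappa2\bar f^2 .$$
In case (II), the middle term of $T$ equals $\kappa\bar f(c+j)\ge0$. So $T\ge0$ if $e\le0$. If $e>0$, then $j=c$ and $\beta e\le(\epsilon+\beta)e=d+f-\bar f$. Consequently,
$$
\begin{aligned}
\frac T\kappa&=-\omega\beta e+2c\bar f+\frac{d^2}2\ \ge\ -\omega f+(2c+\omega)\bar f-\frac{\omega^2}2\\
&\ge-\omega f+\omega\Big(2c+\omega+\frac{\omega^2}{4c}\Big)\ \ge\ -\omega f+(1+\sqrt2)\omega^2\ \ge\ -\frac{\sqrt2-1}4f^2 .
\end{aligned}
$$
Here we used the lower bound on $\bar f$ in (II) and the last inequality of (3.5). All terms of $J$ are nonnegative, so (3.8) gives
$$J(y,j)-\bar J\ge-(\sqrt2-1)^2\bar J-\frac{\sqrt2-1}2J(y,j).$$
Rearranging and taking the infimum proves (3.6). ∎

Condition (3.7a) is automatic wherever the control vanishes, because there $\bar b=\epsilon\bar e+\bar j$.

**Remark 3.6.** Case (0) is the analogue of the sufficient condition in [1, Theorem 3.2] and [8, Theorem 3.3], and the sufficiency argument based on (3.8) follows theirs. The threshold in [1] has the same form as $\sigma$, with the first Dirichlet eigenvalue in place of $\epsilon$. The new point is the necessity statement of Lemma 3.4.

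Estimate (3.6) has no scalar counterpart. Consider $-\Delta y+\partial|y|\ni u$ in $H_0^1(\Omega)$ with the cost $\frac12\|y-y_d\|^2+\frac\kappa2\|u\|^2$. By Nash's inequality, $E:=\|\nabla y\|^2+\|y\|_{L^1}=(u,y)$ satisfies $E\le C\|u\|E^{7/10}$. Thus $\|y\|_{L^1}\le C\|u\|^{10/3}$, and $u=0$ is an $L^2$-local minimizer for every bounded $y_d$ and every $\kappa>0$. Any nonzero $y_d\in C_c^\infty(\Omega)$ is reachable. For such a target, the ratio between the cost of $u=0$ and the infimum is unbounded as $\kappa\to0$.

## 4. Application to the Bean critical-state model.

From now on, $\kappa>0$ is constant and $\mu\in L^\infty(\Omega;\mathbb R^{3\times3}_{\rm sym})$ is uniformly positive definite.

### 4.1. The time-discrete model.

Let $Q=\Omega$, let $\epsilon$ be bounded, symmetric and uniformly positive definite, and let $y_d=(e_d,h_d)$ and $u_0=(f_0,g_0)$ lie in $L^2\times L^2$. Put $\nu=\operatorname{diag}(\epsilon,\mu)$ and
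$$\mathcal A(e,h)=(-\operatorname{curl}h,\operatorname{curl}e),\qquad\mathcal D(\mathcal A)=H_0(\operatorname{curl})\times H(\operatorname{curl}).$$
The operator $\mathcal A$ is skew-adjoint. By [6, Proposition 3.3], each control has a unique state in $\mathcal D(\mathcal A)$. By monotonicity, the state is Lipschitz continuous in the control with respect to the $L^2$-norms.

Problem $(\mathrm P_{\rm Bean})$ is (P) with
$$\alpha=1,\quad V=Y=\mathcal D(\mathcal A),\quad R(y)=\tfrac12\|h-h_d\|^2+\tfrac\kappa2\|\mu h+\operatorname{curl}e-g_0\|^2,$$
and Assumption 2.1 holds. The control $u=(\nu+\mathcal A)y+(j,0)-u_0$ depends continuously on $(y,j)$. So an $L^2$-locally optimal control gives a local minimizer of (P).

**Corollary 4.1.** (i) *Every $L^2$-local minimizer $\bar u$ of $(\mathrm P_{\rm Bean})$ lies in $\mathcal D(\mathcal A)$. With $P=-\kappa\bar u$, there is a unique $\lambda\in L^2$ such that*
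$$\bar y-y_d-\nu P-\mathcal A^*P+(\lambda,0)=0.$$
*The electric part $p$ of $P$ and $\lambda$ satisfy* (2.2), *and also* (2.5) *if $N=|\cdot|_1$.*

(ii) *Let $N=|\cdot|_1$ and let $\epsilon$ be scalar. Suppose that, for a constant $\epsilon_0>0$, we have $\epsilon\ge\epsilon_0$ and $\mu\ge\epsilon_0I$ in $\Omega$, and $\epsilon=\epsilon_0$ in $Q_c$. Then Theorems 3.3 and 3.5 apply with $\sigma=\kappa\epsilon_0+(\kappa^2\epsilon_0^2+\kappa)^{1/2}$.*

(iii) *If only $f$ is controlled and $g=0$, then* (ii) *holds without the condition $\mu\ge\epsilon_0I$.*

*Proof.* (i) Equation (2.1) says that $(P,\mathcal Az)=(\bar y-y_d-\nu P+(\lambda,0),z)$ for all $z\in\mathcal D(\mathcal A)$. Thus $P\in\mathcal D(\mathcal A^*)=\mathcal D(\mathcal A)$.

(ii) Assumption 3.1.1 is clear. For $(v,w)\in V_0$, put $z=\mu w+\operatorname{curl}v$. By (3.1) with $\epsilon_0$ in place of $\epsilon$,
$$\tfrac12\|w\|^2+\tfrac\kappa2\|z\|^2\ge\sigma(w,z-\epsilon_0w)\ge\sigma(w,\operatorname{curl}v)=\sigma(v,\operatorname{curl}w).$$
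This is Assumption 3.1.2.

(iii) Take $V=\{y\in\mathcal D(\mathcal A):\mu h+\operatorname{curl}e=g_0\}$. The first components of $V_0$ form the domain of the self-adjoint operator associated with the form $(\mu^{-1}\operatorname{curl}\cdot,\operatorname{curl}\cdot)$ on $H_0(\operatorname{curl})$. They are therefore dense. On $V_0$ we have $(v,\operatorname{curl}w)=-(\mu w,w)\le0$, so Assumption 3.1.2 follows from the convexity of $R$. ∎

### 4.2. The evolution model.

Let $Q=(0,T)\times\Omega$, and let $\alpha>0$ and $\epsilon\ge0$ be constant. We consider
$$\epsilon e-\operatorname{curl}h+j=f+f_0,\quad\partial_t(\mu h)+\operatorname{curl}e=0,\quad j\in\partial\varphi(e),\quad h(0)=0.\tag{4.1}$$
Now $\epsilon$ is a conductivity, and $\epsilon=0$ gives the rate-independent Bean model [17]. Let
$$Y=\{(e,h)\in L^2\times L^2(0,T;H(\operatorname{curl})):\partial_t(\mu h)\in L^2(0,T;H(\operatorname{curl})^*)\}.$$
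The space $V$ consists of all $y\in Y$ with $h(0)=0$ and
$$\langle\partial_t(\mu h),w\rangle+\int_\Omega e\cdot\operatorname{curl}w=0\quad\forall w\in H(\operatorname{curl}),\ \text{a.e. in }(0,T).$$
This includes the perfectly conducting boundary condition. We take $R(y)=\frac12\|h-h_d\|^2$ with $h_d\in L^2$. Problem (P) then minimizes over all solutions of (4.1) in this class. For $\epsilon=0$, we do not assume that every control has such a solution or that $e$ is unique.

**Corollary 4.2.** *Theorem 2.3 and Proposition 2.5 apply to* (4.1). *If $N=|\cdot|_1$, so do Corollary 2.4 and Theorems 3.3 and 3.5.*

*Proof.* Assumption 2.1.4 holds because $\int_\Omega\nabla\psi\cdot\operatorname{curl}w=0$ for $\psi\in H_0^1(\Omega)$. Assumption 2.1.5 holds because $\|e\|$ controls $\partial_t(\mu h)$.

Let $(v,w)\in\mathcal D(\mathcal A)$ satisfy $\mu w+\operatorname{curl}v=0$, and let $\rho\in C^1([0,T])$ with $\rho(0)=0$. Then $(\rho'v,\rho w)\in V$, which gives the required density. Finally, the usual energy identity in $Y$ yields
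$$(e,\operatorname{curl}h)=-\frac12\int_\Omega\mu h(T)\cdot h(T)\le0\quad\text{on }V=V_0.$$
Hence Assumption 3.1 holds with $\sigma=\kappa(\epsilon+\beta)$. ∎

### 4.3. Sharpness of the threshold.

**Proposition 4.3.** *Let $N=|\cdot|_1$, let $\epsilon>0$ be constant, $\mu=\epsilon I$, and $M>2$. There are data $j_c,y_d,u_0$ for which $(\mathrm P_{\rm Bean})$ has an $L^2$-local minimizer that is not global, although $\lambda=0$ and $\beta|p_i|\le M\sigma j_c$ in $Q_c$.*

*Proof. Step 1: The data.* After a translation, the closure of an octahedron $O=\{|x|_1<r_0\}$ lies in $\Omega$. Put $s(x)=(\operatorname{sgn}x_i)_{i}$ and $\psi=(r_0-|x|_1)_+$, so that $\nabla\psi=-s1_O$. Let $\gamma$ take two different constant values in $(0,1)$ on $\{x_1>0\}$ and $\{x_1<0\}$. Set
$$a=2/\beta,\qquad F=\epsilon a+\gamma+1/\gamma .$$
A direct calculation gives
$$2\gamma\kappa F=\tfrac12a^2+\tfrac\kappa2(\epsilon a+2\gamma)^2.\tag{4.2}$$
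Since $\beta\kappa F/(\sigma\gamma)\to2$ as $\gamma\to1$, we can fix $\gamma$ such that $\beta\kappa F\le M\sigma\gamma$.

Let $\tau\in(0,1)$ and let $D\subset O\setminus\{x_1x_2x_3=0\}$ be compact. Choose $\bar e,\bar f\in C_c^\infty(\Omega;\mathbb R^3)$ with $\bar e=as$ and $\bar f=\tau Fs$ on $D$. Define
$$
\begin{gathered}
j_c=\gamma1_D,\quad\bar j=j_cs,\quad\bar y=(\bar e,0),\quad\bar u=(\bar f,\operatorname{curl}\bar e),\\
u_0=(\epsilon\bar e+\bar j-\bar f,0),\quad y_d=\bar y+\kappa(\nu-\mathcal A)\bar u .
\end{gathered}
$$
Then $\bar y$ is the state of $\bar u$. The adjoint equation holds with $\lambda=0$, and $p=-\kappa\bar f$ obeys the stated bound. The reduced cost $\mathcal J$ satisfies, for every control $u$,
$$\mathcal J(u)-\mathcal J(\bar u)=\kappa(\bar f,\delta j)+\tfrac12\|\delta y\|^2+\tfrac\kappa2\|\delta u\|^2.\tag{4.3}$$

*Step 2: $\bar u$ is not global.* For $w\in C_c^\infty(\Omega;\mathbb R^3)$ and $t\in\mathbb R$, the increments
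$$\delta e=a\nabla\psi,\qquad\delta h=tw,\qquad\delta j=-2\bar j$$
lead to a feasible point, because the new electric field vanishes on $D$. Let $\tau\to1$ and $|O\setminus D|\to0$. By (4.2) and $(\nabla\psi,\operatorname{curl}w)=0$, the right-hand side of (4.3) tends to
$$-2\kappa t(\gamma\nabla\psi,\operatorname{curl}w)+\tfrac{t^2}2\big((1+\kappa\epsilon^2)\|w\|^2+\kappa\|\operatorname{curl}w\|^2\big).$$
The tangential part of $\gamma\nabla\psi$ jumps across $O\cap\{x_1=0\}$, so this field is not curl-free. The expression is therefore negative for suitable $w$ and $t$. We fix $\tau$ and $D$ such that (4.3) is negative as well.

*Step 3: $\bar u$ is a local minimizer.* Choose $\vartheta\in C_c^\infty(\Omega)$ with $0\le\vartheta\le\sigma$ and $\vartheta=\kappa(\epsilon+\beta\gamma)$ on $D$. Put $m=\frac12+\epsilon\vartheta-\vartheta^2/(2\kappa)\ge0$. Young's inequality gives
$$m|v|^2+\vartheta\,v\cdot r\le\tfrac12|v|^2+\tfrac\kappa2|\epsilon v+r|^2\quad\forall v,r\in\mathbb R^3.\tag{4.4}$$
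Consider any feasible point. Wherever $\delta j_i\ne0$, we are in $D$, and $|\delta e_i|\ge a$, $\delta e_i\delta j_i>0$ and $|\delta j_i|\le2\gamma$. On $D$ we have $ma^2/(2\gamma)+\vartheta a=\kappa F$. Hence
$$-\kappa\bar f\cdot\delta j\le\tau\big(m|\delta e|^2+\vartheta\,\delta e\cdot\delta j\big)1_{\{\delta j\ne0\}}.\tag{4.5}$$

Suppose that $u_k\to\bar u$ and $\mathcal J(u_k)<\mathcal J(\bar u)$. Put
$$t_k^2=\tfrac12\|\delta y_k\|^2+\tfrac\kappa2\|\delta u_k\|^2,\qquad(v_k,w_k)=\frac{\delta y_k}{t_k},\quad z_k=\frac{\delta u_k}{t_k},\quad r_k=\frac{\delta j_k}{t_k}.$$
The sets $Z_k=\{r_k\ne0\}$ satisfy $|Z_k|\le\|\delta e_k\|^2/a^2\to0$, and $|r_k|\le2|v_k|/a$. So $r_k\rightharpoonup0$ in $L^2$. Since $z_k=(\nu+\mathcal A)(v_k,w_k)+(r_k,0)$, a subsequence of $(v_k,w_k,z_k)$ converges weakly in $\mathcal D(\mathcal A)\times(L^2\times L^2)$. Subtracting the limit gives a weakly null sequence $(\tilde v_k,\tilde w_k,\tilde z_k)$ that satisfies the same equation and
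$$\tfrac12\|\tilde v_k\|^2+\tfrac\kappa2\|\tilde z_k\|^2\le1+o(1).$$
As $|Z_k|\to0$, we may replace $v_k$ by $\tilde v_k$ in integrals over $Z_k$, up to $o(1)$. By (4.3), (4.5) and (4.4),
$$1<\tau\int_\Omega\big(m|\tilde v_k|^2+\vartheta\,\tilde v_k\cdot r_k\big)+o(1)\le\tau+\tau\int_\Omega\vartheta\,\tilde v_k\cdot\operatorname{curl}\tilde w_k+o(1).$$
Both fields in the last integral are weakly null in $L^2$. The first has bounded curl in $L^2$, and the second is divergence-free. By the div-curl lemma [16], their product tends to zero in distributions. We obtain $1\le\tau$, a contradiction. ∎

We do not know whether the factors in Theorems 3.3 and 3.5 are optimal.

## 5. Application to the Maxwell obstacle problem.

Cases (I) and (II) of Lemma 3.4 occur because the interval $[-j_c,j_c]$ has finite length. We now show that there is no such obstruction for a unilateral law. The currents are then unbounded, so Lemma 2.2 is not available.

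Let $\epsilon>0$ be constant, $\mu\ge\epsilon I$, and let $\beta,\sigma$ be as in the introduction. Let $D$ be open and convex with $\overline D\subset\Omega$. Given $\underline e\in H_0(\operatorname{curl})$, set
$$\mathcal E=\{e\in H_0(\operatorname{curl}):e_i\ge\underline e_i\text{ a.e. in }D,\ i=1,2,3\}.$$
For $u=(f,g)$, define
$$a(e,v)=\epsilon(e,v)+(\mu^{-1}\operatorname{curl}e,\operatorname{curl}v),\qquad F_u(v)=(f+f_0,v)+(\mu^{-1}(g+g_0),\operatorname{curl}v).$$
The state $\mathcal S(u)=(e,h)$ is the unique solution of
$$e\in\mathcal E,\quad a(e,v-e)\ge F_u(v-e)\ \ \forall v\in\mathcal E,\qquad\mu h+\operatorname{curl}e=g+g_0 .\tag{5.1}$$
The reduced cost is $\mathcal J(u)=\frac12\|\mathcal S(u)-y_d\|^2+\frac\kappa2\|u\|^2$.

Let $\mathcal N$ be the cone of all $j\in L^2$ that vanish outside $D$ and have nonpositive components. For $w=(y,j)\in\mathcal C:=\mathcal E\times H(\operatorname{curl})\times\mathcal N$, put
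$$
\begin{gathered}
u(w)=(\nu+\mathcal A)y+(j,0)-u_0,\qquad\Gamma(w)=-(e-\underline e,j)\ge0,\\
L(w)=\tfrac12\|y-y_d\|^2+\tfrac\kappa2\|u(w)\|^2+\sigma\Gamma(w).
\end{gathered}
$$
The calculations in Lemma 3.2 and Corollary 4.1(ii) show that $L$ is convex.

**Theorem 5.1.** *In this setting, for all $\underline e\in H_0(\operatorname{curl})$ and $y_d,u_0\in L^2\times L^2$,*
$$\inf_{L^2\times L^2}\mathcal J=\inf_{\mathcal C}L,$$
*and every $L^2$-local minimizer of $\mathcal J$ is global.*

*Proof.* Translating $e$ changes only $y_d$ and $u_0$, so we assume $\underline e=0$.

*Step 1: The gap controls the state.* Let $w\in\mathcal C$ and $(\hat e,\hat h)=\mathcal S(u(w))$. We have $a(e,v)+(j,v)=F_{u(w)}(v)$ for all $v\in H_0(\operatorname{curl})$. Testing (5.1) with $e$ gives $a(e-\hat e,e-\hat e)\le(j,\hat e-e)\le\Gamma(w)$. Therefore
$$\|y-\mathcal S(u(w))\|^2\le C\,\Gamma(w).\tag{5.2}$$

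*Step 2: Approximation of controls by elements of $\mathcal C$.* Let $\bar u$ be any control and $(\bar e,\bar h)=\mathcal S(\bar u)$. The functional $\xi=F_{\bar u}-a(\bar e,\cdot)$ is nonpositive on $\mathcal E$, and $\xi(\bar e)=0$. Since $\mathcal E$ is the polar of $\mathcal N\subset H_0(\operatorname{curl})^*$, the bipolar theorem gives $j_n\in\mathcal N$ with $j_n\to\xi$ in $H_0(\operatorname{curl})^*$.

Let $e_n$ solve $a(e_n,\cdot)=F_{\bar u}-(j_n,\cdot)$. Then $e_n\to\bar e$ in $H_0(\operatorname{curl})$. The fields $h_n=\mu^{-1}(\bar g+g_0-\operatorname{curl}e_n)$ belong to $H(\operatorname{curl})$ and converge to $\bar h$ in $L^2$. For $w_n=(\bar e,h_n,j_n)\in\mathcal C$ we have $u(w_n)-\bar u=(\epsilon(\bar e-e_n),\operatorname{curl}(\bar e-e_n))$. Hence
$$u(w_n)\to\bar u,\qquad\Gamma(w_n)\to0,\qquad L(w_n)\to\mathcal J(\bar u).\tag{5.3}$$

*Step 3: Removal of the gap.* We claim that, for $w\in\mathcal C$ and $\eta>0$, there is a control $u'$ with
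$$\mathcal J(u')\le L(w)+\eta,\qquad\|u'-u(w)\|\le(\epsilon+\beta)\sqrt{\Gamma(w)/\beta}+\eta .\tag{5.4}$$
It suffices to prove this on a dense subset of $\mathcal C$.

We may assume that $e$ is continuous with positive components on $\overline D$. Indeed, place the origin in $D$ and take $\rho\in C_c^\infty(\Omega)$ equal to $1$ near $\overline D$. For $t<1$ close to $1$, the field $(\rho e)(t\,\cdot)$ is nonnegative near $\overline D$. Mollify it, and add $(1-\rho)e$ and a small positive multiple of $\rho(1,1,1)$. Such fields approximate $e$ in $H_0(\operatorname{curl})$.

We may also assume that $j$ equals a constant $j^m$ on each of finitely many disjoint cubes $D_m\subset D$ and vanishes elsewhere. Choose numbers $0<c_i^m<\min_{\overline{D_m}}e_i$ and cutoffs $\rho_m\in C_c^\infty(D_m;[0,1])$. Then
$$\Gamma_0:=\sum_{m,i}c_i^m|j_i^m|\int_{D_m}\rho_m^2\le\Gamma(w).$$
By subdividing the cubes and choosing $c_i^m,\rho_m$ suitably, we can make $\Gamma(w)-\Gamma_0$ as small as we wish.

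Let $\tau_i^m$ be a $1$-periodic function of mean zero with values in $\{-c_i^m,|j_i^m|/\beta\}$. Its mean square is $c_i^m|j_i^m|/\beta$. Let $\Phi_i^m$ be a periodic primitive, and set
$$(\zeta_k)_i=\sum_m\rho_m\tau_i^m(kx_i),\qquad z_k=\nabla\sum_{m,i}k^{-1}\rho_m\Phi_i^m(kx_i).$$
Then $\zeta_k\rightharpoonup0$, $\beta\|\zeta_k\|^2\to\Gamma_0$, and $z_k-\zeta_k\to0$ uniformly. Thus $w^k=(e+z_k,h,j+\beta\zeta_k)$ belongs to $\mathcal C$ for large $k$. Since $\operatorname{curl}z_k=0$, and by (3.1) with $r=\beta t$,
$$L(w^k)\to L(w),\qquad\Gamma(w^k)\to\Gamma(w)-\Gamma_0,\qquad u(w^k)-u(w)=(\epsilon+\beta)\zeta_k+o(1).$$
By (5.2), $u'=u(w^k)$ satisfies (5.4) if $\Gamma(w)-\Gamma_0$ is small and $k$ is large. Together with (5.3), this proves the equality of the infima.

*Step 4: Local minimizers.* Let $\bar u$ be a control that is not globally optimal. Choose $w=(y,j)\in\mathcal C$ with $L(w)<\mathcal J(\bar u)$. With $w_n$ from Step 2, put $w_{n,\theta}=(1-\theta)w_n+\theta w$ for $\theta\in(0,1)$. By convexity,
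$$\limsup_nL(w_{n,\theta})\le\mathcal J(\bar u)-\theta\big(\mathcal J(\bar u)-L(w)\big).$$
Moreover, $\limsup_n\|u(w_{n,\theta})-\bar u\|\le C\theta$. The sequence $(e,j_n)$ converges, so
$$\Gamma(w_{n,\theta})=(1-\theta)^2\Gamma(w_n)+\theta^2\Gamma(w)-\theta(1-\theta)\big((e,j_n)+(\bar e,j)\big)$$
has upper limit at most $C\theta$. Apply (5.4) with $n$ large and $\eta$ small. We obtain a control within distance $C\sqrt\theta$ of $\bar u$ whose cost is below $\mathcal J(\bar u)$. Since $\theta$ is arbitrary, $\bar u$ is not a local minimizer. ∎

Minimizers of $\mathcal J$ exist for $y_d$ in a dense $G_\delta$-set. The proof of Proposition 2.5, with $y_d$ in place of $e_d$, gives strong $L^2$-convergence of the states. This suffices to pass to the limit in (5.1), written as $(\epsilon e-f-f_0,v-e)\ge(h,\operatorname{curl}(v-e))$.

## 6. Appendix.

A *cell* is an open dyadic cube $B\subset\Omega$, or its product with a dyadic interval in $(0,T)$ in the time-dependent case. A *step function* is constant on each of finitely many disjoint cells and vanishes elsewhere. Step functions are dense in $L^2$.

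The first lemma is an $L^2$-form of Alberti's Lusin theorem for gradients [2], and the second is the standard laminate construction. We include the proofs to cover time dependence.

**Lemma 6.1.** *For $w\in L^2$ and $\eta\in(0,1)$, there is $z\in\mathcal G$ with $|\{z\ne w\}|\le\eta|Q|$ and $\|z\|\le C\eta^{-1/2}\|w\|$.*

*Proof.* Suppose first that $w$ equals a constant vector $c$ on one cell, whose cube $B$ has center $x_0$ and side $l$. Choose $\rho\in C_c^\infty(B;[0,1])$ equal to $1$ on a concentric cube of volume $(1-\eta)|B|$, with $|\nabla\rho|\le C/(\eta l)$. On the cell, put $z=\nabla(\rho\,c\cdot(x-x_0))$. Then $z=c$ except on a fraction $\eta$ of the cell, where $|z|\le C|c|/\eta$. Summation proves the lemma for step functions.

In general, write $w=\sum_{m\ge1}w_m$ with step functions satisfying $\|w_m\|\le C4^{-m}\|w\|$. Apply the result to $w_m$ with $2^{-m}\eta$ in place of $\eta$. The resulting fields satisfy $\|z_m\|\le C\eta^{-1/2}2^{m/2}4^{-m}\|w\|$. Since $\mathcal G$ is closed, their sum has the required properties. ∎

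**Lemma 6.2.** *For $\zeta\in L^2$ and measurable $\theta:Q\to[0,1]$, there are characteristic functions $\chi_k\overset*\rightharpoonup\theta$ in $L^\infty(Q)$ with $\operatorname{dist}((\chi_k-\theta)\zeta,\mathcal G)\to0$.*

*Proof.* Suppose that $\theta$ and $\zeta=|\zeta|n$, with $|n|=1$, are constant on a cell with cube $B$. Let $\chi$ be the $1$-periodic extension of $1_{[0,\theta)}$, and let $\Phi$ be a periodic primitive of $\chi-\theta$. Put $\chi_k=\chi(kn\cdot x)$ on the cell. For every $\rho\in C_c^\infty(B)$,
$$\nabla\big(k^{-1}|\zeta|\rho\,\Phi(kn\cdot x)\big)=\rho(\chi_k-\theta)\zeta+O(1/k).$$
Letting $k\to\infty$ and then $\rho\to1$ in $L^2(B)$ proves the assertion for step functions.

In general, take step functions $\zeta_m\to\zeta$ in $L^2$ and $\theta_m\to\theta$ a.e., with $0\le\theta_m\le1$. For every characteristic function $\chi$,
$$\|(\chi-\theta)\zeta-(\chi-\theta_m)\zeta_m\|\le\|\zeta-\zeta_m\|+\|(\theta-\theta_m)\zeta\|\to0.$$
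The weak-$*$ topology is metrizable on bounded subsets of $L^\infty(Q)$, so a diagonal sequence finishes the proof. ∎
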